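# Sparse Bayesian Learning with a Positive Shape Parameter: Convergence for Arbitrary Matrices and a Sharp Pruning Threshold for Strongly Undersampled Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the measurement matrix is the identity, sparse Bayesian learning (SBL) with Gamma shape parameter $\epsilon>0$ and zero rate parameter prunes entries below a threshold that depends only on $\epsilon$. We study general real matrices, with known noise precision $\beta$. For every matrix without zero columns and every initialization, each precision either converges or grows exactly like $(1+2\epsilon)^t$. Our main result determines which entries of a $k$-sparse signal survive for an $M\times N$ i.i.d. sub-Gaussian matrix. It assumes a small common initial precision, ratios $N/M$ and $M/k$ above a polylogarithmic factor, and a fixed relative gap between the entries and the threshold. With high probability, entry $n$ then survives if and only if $\beta x_n^2>2\epsilon N/M$. The threshold thus grows linearly with the undersampling ratio.

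## I. Introduction

This paper concerns the estimation of a sparse vector $\mathbf x$ from $\mathbf y=\mathbf{Ax}+\mathbf w$, where $\mathbf A$ is an $M\times N$ matrix and $\mathbf w$ is white Gaussian noise of known precision $\beta$. Sparse Bayesian learning (SBL) [1] gives each entry of $\mathbf x$ a precision $\gamma_n$ with a Gamma hyperprior, and re-estimates the precisions iteratively. An entry is pruned when its precision tends to infinity, so the basic question is which precisions do so.

In their work on SBL with unitary approximate message passing (UAMP-SBL), Luo et al. [2, Theorem 1] answered this question for $\mathbf A=\mathbf I$ and shape parameter $\epsilon>0$. From a small initial value, $\gamma_n$ converges if $\beta y_n^2$ is above

$$\Theta=1+4\epsilon+4\sqrt{\epsilon^2+\epsilon/2},$$

and diverges if it is below. For general matrices they reported similar behavior in simulations. Wang, Wang and Guo [3] had obtained the same threshold for matrices with orthogonal columns. Decoupled problems with $\epsilon=0$ are analyzed in [4], [5].

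For a general matrix, pruning conditions are known for one precision with all the others frozen [6]–[9]. Convergence results for other optimization schemes appear in [10], [11]. Xiao and Slock [12] describe stationary points of SBL without a hyperprior for Gaussian matrices with $M$ proportional to $N$. These works do not determine which limit the coupled iteration selects.

In this work, we first extend the theorem of [2] to arbitrary matrices (Theorem 1). We then prove our main result (Theorem 2): for strongly undersampled random matrices, the pruning threshold is $2\epsilon N/M$ instead of $\Theta$. It requires a sufficiently sparse signal with no entry close to the threshold, and a small common initial precision. Finally, we show that conventional SBL with the tuning rule for $\epsilon$ proposed in [2] cannot prune one entry in the limit without pruning all of them.

The proof of Theorem 2 compares the iteration with leave-one-out copies of itself, a technique used for gradient methods in [13]. Deleting a column together with its signal contribution was applied to SBL stationary points in [12]. The proof of Theorem 1 adapts the Łojasiewicz argument of [14] and the saddle-avoidance argument of [15]. It also uses the representation of ridge estimates as mixtures of least-squares estimates [16].

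Section II reviews SBL. Arbitrary matrices are treated in Section III, random matrices in Section IV, and the tuned shape parameter in Section V. Section VI concludes, and the appendices contain the proofs.

All data are real. The columns $\mathbf a_n$ of $\mathbf A$ are assumed nonzero, and $\mathbf A_{\mathcal J}$ collects the columns indexed by $\mathcal J$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\dagger$ for the pseudoinverse, and a superscript $t$ for the iteration. The notation $a\lesssim b$ means $a=O(b)$, and $a\asymp b$ means $a\lesssim b\lesssim a$. For matrices, $O(\cdot)$ refers to the spectral norm.

## II. Background

### A. Sparse Bayesian Learning

Put $\alpha=1+2\epsilon$ and $\boldsymbol\Gamma=\mathrm{Diag}(\boldsymbol\gamma)$. With zero rate parameter, the SBL iteration is

$$\mathbf Z^t=(\beta\mathbf A^\top\mathbf A+\boldsymbol\Gamma^t)^{-1},\qquad \hat{\mathbf x}^t=\beta\mathbf Z^t\mathbf A^\top\mathbf y,\qquad \gamma_n^{t+1}=\frac{\alpha}{(\hat x_n^t)^2+Z^t_{nn}}.\tag{1}$$

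We use the variances $v_n=1/\gamma_n$, their logarithms $\theta_n$, and $\mathbf V=\boldsymbol\Gamma^{-1}$. Define

$$\mathbf C=\beta^{-1}\mathbf I+\mathbf{AVA}^\top,\qquad \mathbf p=\mathbf C^{-1}\mathbf y,\qquad Q_n=\mathbf a_n^\top\mathbf p,\qquad z_n=\sqrt{v_n}\,Q_n.$$

The Woodbury identity gives $\hat x_n=v_nQ_n$ and

$$\mathbf K:=\mathbf V^{-1/2}\mathbf Z\mathbf V^{-1/2}=\mathbf I-\mathbf V^{1/2}\mathbf A^\top\mathbf C^{-1}\mathbf A\mathbf V^{1/2},\qquad \mathbf 0\prec\mathbf K\preceq\mathbf I.$$

With $K_n=K_{nn}$, the iteration becomes

$$\alpha v_n^{t+1}=v_n^tW_n^t,\qquad W_n=K_n+z_n^2.\tag{2}$$

### B. The Scalar Form

Following [6], let $\mathbf C_{-n}=\mathbf C-v_n\mathbf a_n\mathbf a_n^\top$ and

$$s_n=\mathbf a_n^\top\mathbf C_{-n}^{-1}\mathbf a_n,\qquad r_n=\mathbf a_n^\top\mathbf C_{-n}^{-1}\mathbf y/s_n,\qquad u_n=s_nr_n^2.$$

These quantities do not depend on $v_n$. We have $K_n=1/(1+v_ns_n)$, and the updated variance $v_n^+$ satisfies

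$$\alpha v_n^{+}=r_n^2\Big(\frac{v_ns_n}{1+v_ns_n}\Big)^2+\frac{v_n}{1+v_ns_n}.\tag{3}$$

For $\mathbf A=\mathbf I$, $s_n=\beta$ and $r_n=y_n$ are constant. In general they change at every iteration.

## III. Impact of the Shape Parameter for an Arbitrary Matrix

Let $\mathbf P_{\mathcal J}$ be the projector onto the orthogonal complement of the range of $\mathbf A_{\mathcal J}$. Call $\mathcal J\subseteq\{1,\dots,N\}\setminus\{n\}$ *admissible* for $n$ if $\mathbf P_{\mathcal J}\mathbf a_n\ne\mathbf0$, and then set

$$s_{n,\mathcal J}=\beta\|\mathbf P_{\mathcal J}\mathbf a_n\|^2,\qquad r_{n,\mathcal J}=\frac{\mathbf a_n^\top\mathbf P_{\mathcal J}\mathbf y}{\|\mathbf P_{\mathcal J}\mathbf a_n\|^2}.$$

**Theorem 1.** *For every $\mathbf A$, $\mathbf y$, $\epsilon>0$ and positive $\boldsymbol\gamma^0$, there is a set $\mathcal A$ with the following properties.*

*(a) For $n\in\mathcal A$, $\gamma_n^t$ has a finite positive limit $\gamma_n^\star$. For $n\notin\mathcal A$, $\alpha^{-t}\gamma_n^t$ has a finite positive limit. The estimates converge to a vector $\hat{\mathbf x}^\star$ with support $\mathcal A$.*

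*(b) For $n\in\mathcal A$, the limit $u_n^\star$ of $u_n^t$ is at least $\Theta$. For Lebesgue-almost every $\boldsymbol\gamma^0$, with $s_n^\star=\lim_t s_n^t$,*

$$\gamma_n^\star=\frac{2\alpha s_n^\star}{u_n^\star-1-4\epsilon+\sqrt{(u_n^\star-1-4\epsilon)^2-8\epsilon\alpha}},\qquad n\in\mathcal A.\tag{4}$$

*(c) If $s_{n,\mathcal J}r_{n,\mathcal J}^2<\Theta$ for all admissible $\mathcal J$, then $n\notin\mathcal A$.*

*(d) Suppose that every $\mathcal J$ is admissible for $n$, that the $r_{n,\mathcal J}$ have one sign, and that $\underline s\min_{\mathcal J}r_{n,\mathcal J}^2\ge\Theta$, where $\underline s=\min_{\mathcal J}s_{n,\mathcal J}$. If $\gamma_n^0\le\underline s\sqrt{\alpha/(2\epsilon)}$, then every $\gamma_n^t$ obeys the same bound, and $n\in\mathcal A$.*

*Proof:* See Appendix A.

Two remarks follow from Theorem 1.

1. For $\mathbf A=\mathbf I$, the conditions in (c) and (d) are $\beta y_n^2<\Theta$ and $\beta y_n^2\ge\Theta$. The bound in (d) is the geometric mean of the two fixed points, so the limit is the smaller one. This recovers [2, Theorem 1].
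2. For a wide matrix in general position, (d) does not apply, and (b) is only a necessary condition on the limit. The next section identifies $\mathcal A$ for a class of such matrices.

## IV. Impact of the Shape Parameter for an Undersampled Random Matrix

Let the entries of $\sqrt M\mathbf A$ be i.i.d. from a fixed sub-Gaussian distribution with mean zero and variance one. The columns then have nearly unit norm, as for the identity. Let $\mathbf x$ be deterministic with at most $k$ nonzero entries, where $k\ge1$, and let $\mathbf w\sim\mathcal N(\mathbf0,\beta^{-1}\mathbf I)$ be independent of $\mathbf A$. Take $N\ge3$, start (1) from $\gamma_n^0=\gamma_0$ for all $n$, and put

$$R=N/M,\qquad L=\log(N\beta/\gamma_0).$$

**Theorem 2.** *Fix $\epsilon>0$ and $\kappa\in(0,1)$. There are $c,C_0>0$, depending only on $\epsilon$, $\kappa$ and the entry distribution, such that the following holds. Assume*

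- *(A1) $\gamma_0\le\beta$ and $\gamma_0\|\mathbf x\|_\infty^2\le R^2$;*
- *(A2) $(M/N+k/M)\,L^{5+2\log_2\alpha}\le c$;*
- *(A3) $|\beta x_n^2-2\epsilon R|\ge2\epsilon\kappa R$ for every $n$.*

*Then, with probability at least $1-C_0/N$,*

$$\mathcal A=\mathcal S_+:=\{n:\ \beta x_n^2>2\epsilon N/M\}.\tag{5}$$

*On the same event,*

$$\Big|\frac{\gamma_n^\star x_n^2}{1+2\epsilon}-1\Big|\le\frac{C_0}{L^2}\quad(n\in\mathcal S_+),\qquad \beta\big\|\hat{\mathbf x}^\star_{\mathcal S_+}-\mathbf A_{\mathcal S_+}^\dagger\mathbf y\big\|^2\le\frac{C_0k}{R}.\tag{6}$$

*Proof:* See Appendices B and C.

We comment on Theorem 2 as follows.

1. The constant in (5) is sharp, since $\kappa$ is arbitrary. When $\beta/\gamma_0$ is polynomial in $N$, (A2) covers $k\asymp N^a$ and $M\asymp N^b$ for all $0\le a<b<1$ and large $N$.
2. An entry with $\beta x_n^2=\epsilon R$ is pruned, although this value exceeds both $\Theta$ and $2\log N$ by an unbounded factor. If it is the only nonzero entry, then $\beta(\mathbf a_n^\top\mathbf y)^2/\|\mathbf a_n\|^2>\Theta$ with high probability. A fixed point with the correct support therefore exists, but the iteration converges to $\hat{\mathbf x}^\star=\mathbf0$.
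3. If all nonzero entries are above the threshold, SBL recovers the exact support, and (6) compares it with support-oracle least squares. With $\mathbf A=\mathbf I$ and fixed $\epsilon$, each zero entry instead survives with a fixed positive probability.
4. The following heuristic explains the threshold. The variances of the zero entries act as extra noise, giving a total noise variance $\tau_t$ with $\alpha\tau_{t+1}=\tau_t+2\epsilon/\beta$. While $\zeta_t=v_n^t/\tau_t$ is small,
$$\frac{\zeta_{t+1}}{\zeta_t}\approx\frac{\tau_t+x_n^2\zeta_t}{\tau_t+2\epsilon/\beta}.$$
So $\zeta_t$ keeps moving in the direction of its first step, and $\zeta_0\approx M/N$.
5. The theorem does not cover bounded $N/M$, which is the setting of the simulations in [2].

## V. Extension to the Tuned Shape Parameter

In [2], the step from $\boldsymbol\gamma^t$ to $\boldsymbol\gamma^{t+1}$, $t\ge1$, is also run with

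$$\epsilon_t=\tfrac12\Big(\log\big(\tfrac1N\textstyle\sum_n\gamma_n^t\big)-\tfrac1N\sum_n\log\gamma_n^t\Big)^{1/2}.\tag{7}$$

The analysis of this rule was left open there.

**Proposition 1.** *Run (1) with the rule (7), for any $\mathbf A$ and $\mathbf y$. If $\max_n\gamma_n^t\to\infty$, then $\min_n\gamma_n^t\to\infty$ and $\hat{\mathbf x}^t\to\mathbf0$.*

*Proof:* See Appendix D.

This statement concerns the limit of (1). It does not exclude good performance after finitely many steps, and it does not apply to UAMP-SBL, which averages the posterior variances.

## VI. Conclusion

For a fixed positive shape parameter, the SBL estimate converges for every measurement matrix without zero columns. For random matrices under (A1)–(A3), the surviving entries are determined by the threshold $2\epsilon N/M$. The threshold for bounded $N/M$, and its counterpart for UAMP-SBL, remain open.

## Appendix A: Proof of Theorem 1

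Put $\lambda=(1+\epsilon)/\alpha<1$ and $c_n=\beta\|\mathbf a_n\|^2(1+\beta\|\mathbf y\|^2)$.

**Lemma 1.** *If $c_nv_n^t\le\epsilon$ at some time, then $v_n^{t+1}\le\lambda v_n^t$ from then on, and $\alpha^tv_n^t$ has a finite positive limit.*

*Proof:* Since $\|\mathbf C^{-1}\|\le\beta$, we have $|W_n-1|\le c_nv_n$. The decay follows from (2). Hence $\sum_t|W_n^t-1|<\infty$, and $\prod_tW_n^t$ converges to a positive number. ∎

**Lemma 2.** *The number $r_n$ is a convex combination of the $r_{n,\mathcal J}$, and $u_n\le\max_{\mathcal J}s_{n,\mathcal J}r_{n,\mathcal J}^2$. If every $\mathcal J$ is admissible, then $s_n\ge\underline s$.*

*Proof:* We have $\mathbf y^\top\mathbf C^{-1}\mathbf y=\min_{\mathbf x}\{\beta\|\mathbf y-\mathbf{Ax}\|^2+\mathbf x^\top\boldsymbol\Gamma\mathbf x\}$. The right side defines a quadratic form in $\mathbf y$ for all $\boldsymbol\gamma\in[0,\infty]^N$. Fix all precisions except $\gamma_l$, and let $\mathbf P$ be the matrix of the form at $\gamma_l=\infty$. At general $\gamma_l$ the matrix is

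$$\mathbf P-\mathbf P\mathbf a_l\mathbf a_l^\top\mathbf P/(\mathbf a_l^\top\mathbf P\mathbf a_l+\gamma_l),$$

or $\mathbf P$ if $\mathbf P\mathbf a_l=\mathbf0$. This is a convex combination of its values at $0$ and $\infty$. Applying this to each $l\ne n$ shows that $\mathbf C_{-n}^{-1}=\beta\sum\pi_{\mathcal J}\mathbf P_{\mathcal J}$ for a probability vector $\pi$. Thus $s_n=\sum\pi_{\mathcal J}s_{n,\mathcal J}$ and $s_nr_n=\sum\pi_{\mathcal J}s_{n,\mathcal J}r_{n,\mathcal J}$, with sums over admissible sets. The claims follow, using Cauchy–Schwarz for $u_n$. ∎

*Part (a).* By (3) and Lemma 2, $\alpha v_n^{t+1}\le\max_{\mathcal J}r_{n,\mathcal J}^2+v_n^t$, so the variances are bounded. Let $\mathcal A$ consist of the $n$ with $c_nv_n^t>\epsilon$ for all $t$. Lemma 1 settles the other indices, and $\boldsymbol\theta^t=(\theta_n^t)_{n\in\mathcal A}$ stays in a compact set.

Let $\Phi$ be the update of $\boldsymbol\theta$ for the matrix $\mathbf A_{\mathcal A}$. Each $W_n$ is smooth and positive on $\{\mathbf v\ge\mathbf0\}$, so $\boldsymbol\theta^{t+1}=\Phi(\boldsymbol\theta^t)+O(\lambda^t)$. For $\mathbf A_{\mathcal A}$, define the analytic function

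$$\mathcal L(\boldsymbol\theta)=\log\det(\beta\mathbf A_{\mathcal A}^\top\mathbf A_{\mathcal A}+\boldsymbol\Gamma)+\mathbf y^\top\mathbf C^{-1}\mathbf y+\alpha\textstyle\sum_n\theta_n.$$

The sum of the first two terms is concave in $\boldsymbol\gamma$, with partial derivatives $Z_{nn}+\hat x_n^2=v_nW_n$. With $\mathbf d=\Phi(\boldsymbol\theta)-\boldsymbol\theta$, this gives

$$\partial_n\mathcal L=\alpha(1-e^{d_n}),\qquad \mathcal L(\Phi(\boldsymbol\theta))\le\mathcal L(\boldsymbol\theta)-\alpha\textstyle\sum_n(e^{d_n}-1-d_n).$$

Put $G_t=\|\nabla\mathcal L(\boldsymbol\theta^t)\|+\lambda^{t/2}$ and $U_t=\mathcal L(\boldsymbol\theta^t)+C_1\lambda^t$. By compactness, for large $C_1$,

$$U_t-U_{t+1}\gtrsim G_t^2,\qquad\|\boldsymbol\theta^{t+1}-\boldsymbol\theta^t\|\lesssim G_t.$$

So $U_t$ decreases strictly to a limit $U$, and $\mathcal L=U$ on the compact set of limit points. The Łojasiewicz inequality for analytic functions (see [14]) gives $\vartheta\in[1/2,1)$ with $|\mathcal L-U|^\vartheta\lesssim\|\nabla\mathcal L\|$ near this set. Hence $(U_t-U)^\vartheta\lesssim G_t$ for large $t$, and by concavity

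$$(U_t-U)^{1-\vartheta}-(U_{t+1}-U)^{1-\vartheta}\gtrsim\frac{U_t-U_{t+1}}{(U_t-U)^\vartheta}\gtrsim G_t.$$

Thus $\sum G_t<\infty$, and $\boldsymbol\theta^t$ and $\hat{\mathbf x}^t$ converge. For $n\in\mathcal A$ the limit has $z_n^2=\alpha-K_n>0$, so $\hat x_n^\star\ne0$.

*Part (b).* By (3), $\gamma_n^\star$ solves

$$2\epsilon\gamma^2-s_n^\star(u_n^\star-1-4\epsilon)\gamma+\alpha(s_n^\star)^2=0.$$

A positive root exists exactly when $u_n^\star\ge\Theta$, and (4) is the smaller root. The increment of $\gamma$ under the scalar map is this quadratic divided by a positive function. At a strictly larger root, the scalar map therefore has derivative above one.

For positive variances, differentiating (1) gives

$$\partial\theta_n^+/\partial\theta_l=(K_{nl}^2+2z_nK_{nl}z_l)/W_n.$$

The numerators form a positive definite matrix by the Schur product theorem. Hence preimages of null sets in the open orthant are null.

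In the variables $\mathbf v$, the update extends smoothly to a neighborhood of the closed orthant. At a fixed point with support $\mathcal A$, its Jacobian is block triangular. One diagonal block is $\mathbf I/\alpha$. The other is diagonally similar to a symmetric positive definite matrix, because $W_n=\alpha$ on $\mathcal A$. If (4) fails, this matrix has a diagonal entry above one, and so an eigenvalue above one.

The center-stable manifold theorem (see [15]) applies at any fixed point of a local diffeomorphism with such an eigenvalue. It gives a neighborhood in which the points whose orbits never leave form a null set. Countably many of these neighborhoods cover the fixed points violating (4). The initial values converging to such points thus lie in a countable union of preimages of null sets.

*Parts (c) and (d).* Part (c) follows from (b) and Lemma 2. For (d), the right side of (3) increases with $v_n$, and $v_n^+\ge v_n$ is equivalent to

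$$r_n^2v_n\ge(v_n+1/s_n)(\alpha v_n+2\epsilon/s_n).$$

At $v_n=\underline v:=\sqrt{2\epsilon/\alpha}/\underline s$, Lemma 2 bounds the right side by $\Theta\underline v/\underline s\le r_n^2\underline v$. Hence $v_n\ge\underline v$ implies $v_n^+\ge\underline v$. ∎

## Appendix B: A Reference Recursion

Replacing $(\mathbf x,\mathbf y,\boldsymbol\gamma)$ by $(\sqrt\beta\mathbf x,\sqrt\beta\mathbf y,\boldsymbol\gamma/\beta)$, we take $\beta=1$. In Appendices B and C, implied constants depend only on $\epsilon$, $\kappa$ and the entry distribution, and $c$ is chosen small in terms of them. Put

$$\delta=\sqrt{L(1/R+k/M)},\qquad\Lambda=L^{\log_2\alpha},\qquad\eta=\delta\sqrt\Lambda.$$

By (A2), $R$ and $L\ge\log R$ are large, and

$$\delta L^2\Lambda\le\sqrt c,\qquad R^{-1/2}\le\delta\le\eta.\tag{8}$$

Let $b_t=\alpha^{-t}/\gamma_0$, $\tau_t=1+Rb_t$ and $\sigma_t=\sqrt{R\tau_t}$. Note that $\alpha\tau_{t+1}=\tau_t+2\epsilon$. Define

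$$F_t(\theta,\rho,K)=\theta+\log\Big(K+\frac{\rho^2e^\theta}{(e^\theta+\tau_t)^2}\Big)-\log\alpha.$$

With the pseudo-observation $\rho_m=\hat x_m+\tau_tQ_m=(v_m+\tau_t)Q_m$, familiar from message passing, (2) reads exactly $\theta_m^{t+1}=F_t(\theta_m^t,\rho_m^t,K_m^t)$.

Let $\mathcal S$ be the support of $\mathbf x$. We define reference variances $\nu_m^t$, and write $\zeta_m^t=\nu_m^t/\tau_t$ and $h_m^t=\zeta_m^t/(1+\zeta_m^t)^2$. For $j\notin\mathcal S$, set $\nu_j^t=b_t$, so that $h_j^t\le1/R$. For $m\in\mathcal S$, set

$$\nu_m^0=b_0,\qquad\log\nu_m^{t+1}=F_t\big(\log\nu_m^t,\ x_m,\ 1/(1+\zeta_m^t)\big).$$

**Lemma 3.** *There is an integer $T_1$ with $10L\le T_1\lesssim L$ such that, with $T=2T_1$, the following hold.*

*(i) $x_m^2\lesssim R\Lambda(\nu_m^t+\tau_t)$ for all $m$ and $t$.*

*(ii) For $t\ge T_1$, we have $\tau_t\le2$, $\nu_m^t\ge x_m^2/(4\alpha)$ on $\mathcal S_+$, and $\nu_m^t\le e^{-10L}$ off $\mathcal S_+$.*

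*(iii) For $m\in\mathcal S$ there are numbers $\ell_m^t\ge1$ with $\prod_{t\le T}\ell_m^t\lesssim L$ such that, on the box*

$$|\theta-\log\nu_m^t|\le1,\qquad|\rho-x_m|\le\sigma_t/\sqrt L,\qquad\tfrac13\le K(1+\zeta_m^t)\le3,\tag{9}$$

*we have $|\partial_\theta F_t|\le\ell_m^t$, $|\partial_\rho F_t|\lesssim1/\sigma_t$ and $|\partial_KF_t|\lesssim(Rh_m^t)^{-1/2}$.*

*Proof:* Since $Rb_t\le e^L\alpha^{-t}$, the claims about $\tau_t$ and about indices outside $\mathcal S$ are clear. Fix $m\in\mathcal S$ and drop the index. Put $X_t=x^2/\tau_t$ and $\mu_t=X_t\zeta_t$. Then $X_t\le X_{t+1}\le\alpha X_t$ and $\zeta_0=1/(R+\gamma_0)$, where $\gamma_0\le1$. The recursion gives

$$\frac1{(1+\zeta_t)^2}\,\frac{\tau_t+x^2\zeta_t}{\tau_t+2\epsilon}\le\frac{\zeta_{t+1}}{\zeta_t}\le\frac{\tau_t+x^2\zeta_t}{\tau_t+2\epsilon}\le1+\mu_t.\tag{10}$$

*Below the threshold.* Here $x^2\zeta_0\le2\epsilon(1-\kappa)$. By induction,

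$$\zeta_{t+1}\le\zeta_t\big(1-2\epsilon\kappa/(\alpha\tau_t)\big).$$

Hence $\zeta_t\le1/R$ and $X_t\lesssim R$, and telescoping gives $\sum_t\mu_t\lesssim1$. Once $\tau_t\le2$, the decay is geometric. This proves (i) and (ii). Set $t_1=\infty$ in this case.

*Above the threshold.* By (A1), $e^{-L}\lesssim\mu_0\le1$. Let $t_1$ be the first time at which $\mu_t\ge8\alpha$, or $\zeta_t>R^{-1/2}$, or $t\ge L^2$. By (8), $L^2R^{-1/2}\le\sqrt c$. So (A3), (10) and induction give

$$\zeta_t\ge\zeta_0(1+R^{-1/2})^{-2t},\qquad x^2\zeta_t\ge2\epsilon+\epsilon\kappa\qquad(t\le t_1).$$

For $t<t_1$ it follows that

$$\frac{\mu_{t+1}}{\mu_t}\ge(1+R^{-1/2})^{-2}\cdot\frac{\alpha\tau_t}{\tau_t+2\epsilon}\cdot\frac{\tau_t+2\epsilon+\epsilon\kappa}{\tau_t+2\epsilon}\ge1+c_1$$

for a constant $c_1>0$. Indeed, both fractions are at least one. The first is bounded away from one when $\tau_t\ge2$, and the second when $\tau_t\le2$.

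Thus $t_1\lesssim L$ and $\sum_{t<t_1}\mu_t\lesssim1$. By (10), $\zeta_t\asymp1/R$ for $t\le t_1$. Only the first stopping condition can therefore hold at $t_1$, so $8\alpha\le\mu_{t_1}\lesssim1$ and $X_{t_1}\asymp R$.

While $\zeta_t\le1$, (10) gives $\zeta_{t+1}\ge\zeta_t\mu_t/(4\alpha)$, and hence $\mu_{t+1}/(4\alpha)\ge(\mu_t/(4\alpha))^2$. The growth after $t_1$ is doubly exponential, so the first time $t_2$ with $\zeta_t>1$ satisfies $t_2-t_1\le\log_2L+O(1)$. Consequently $X_t\lesssim R\Lambda$ for $t\le t_2$.

If $\zeta_t>1$, then $\nu^{t+1}\ge x^2/(4\alpha)$ and $\zeta_{t+1}\gtrsim R$. These two bounds therefore hold at all times after $t_2$. This proves (i) and (ii).

*Derivatives.* On (9), write $v=e^\theta$, $z^2=\rho^2v/(v+\tau_t)^2\asymp\rho^2h/\tau_t$ and $W=K+z^2$. Then

$$\partial_\theta F_t=\frac{K+2z^2\tau_t/(v+\tau_t)}W,\qquad\partial_\rho F_t=\frac{2\rho v}{(v+\tau_t)^2W},\qquad\partial_KF_t=\frac1W.$$

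For $t<t_1$ we have $h\lesssim1/R$, $K\gtrsim1$, $|\rho|\lesssim\sigma_t$ and $z^2\lesssim\mu_t+1/L$. The three bounds follow with $\ell^t=1+O(\mu_t+1/L)$.

For $t\ge t_1$ we have $|\rho|\asymp|x|\gtrsim\sigma_t$. So $|\partial_\rho F_t|\le2/|\rho|\lesssim1/\sigma_t$, and $W\gtrsim X_th\gtrsim Rh$. Also $W\gtrsim1$. If $\zeta_t\le1$, this holds because $K\gtrsim1$. Otherwise, $\alpha\nu^t\le x^2+\tau_{t-1}$ gives $\zeta_t\le X_t+1$, so $X_th\gtrsim1$. Hence $W\gtrsim\sqrt{Rh}$.

Finally, take $\ell^t=2$ for $t_1\le t\le t_2$, and $\ell^t=1$ afterwards, when $v\ge\tau_t$. The product is $O(2^{t_2-t_1})=O(L)$ above the threshold and $O(1)$ below it. ∎

## Appendix C: Proof of Theorem 2

### 1) The random event

For each $n$, the $n$th *auxiliary run* is (1) with column $n$ deleted, data $\mathbf y'=\mathbf y-\mathbf a_nx_n$, and initial precision $\gamma_0$. Its quantities carry a prime and are independent of $\mathbf a_n$.

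We use [17, Theorem 4.6.1]: the singular values of an $n_1\times n_2$ matrix with independent, centered, isotropic sub-Gaussian rows lie within $O(\sqrt{n_2}+s)$ of $\sqrt{n_1}$, with probability at least $1-2e^{-s^2}$. Apply it with $s^2=3L$ to $\sqrt M\mathbf A^\top$ and to the matrices $\sqrt M\mathbf A_{\mathcal I}$ below. With the sub-Gaussian tail bound for linear forms, a chi-square tail bound and a union bound, we obtain, with probability $1-O(1/N)$,

$$\mathbf{AA}^\top=R(\mathbf I+O(\delta)),\qquad\mathbf A_{\mathcal I}^\top\mathbf A_{\mathcal I}=\mathbf I+O(\delta),\qquad\|\mathbf w\|^2\lesssim M,\tag{11}$$

$$|\mathbf a_n^\top\mathbf p'^{\,t}|\lesssim\sqrt{L/M}\,\|\mathbf p'^{\,t}\|.\tag{12}$$

These hold for all $\mathcal I\supseteq\mathcal S$ with $|\mathcal I\setminus\mathcal S|\le2$, all $n$, and all $t\le T$. The rest of the proof is deterministic.

### 2) The induction

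We prove for $t\le T$ that the true run and every auxiliary run satisfy, on their own indices,

$$|\theta_m^t-\log\nu_m^t|\le1\quad(m\in\mathcal S),\qquad|\theta_j^t-\log b_t|\le\delta\quad(j\notin\mathcal S).\tag{13}$$

We also prove that, for every $n$,

$$D_n^t:=\|(\boldsymbol\theta^t-\boldsymbol\theta'^{\,t})_{\mathcal S\setminus\{n\}}\|+R^{-1/2}\|(\boldsymbol\theta^t-\boldsymbol\theta'^{\,t})_{(\mathcal S\cup\{n\})^c}\|\le c^{1/4}.\tag{14}$$

Both statements are trivial at $t=0$. Assume them up to time $t$, and omit the time index.

Take any variances satisfying (13), take $\mathcal I$ as in (11), and put $\mathcal B=\mathcal I^c$. Then

$$\mathbf C_{\mathcal B}:=\mathbf I+\sum_{j\in\mathcal B}v_j\mathbf a_j\mathbf a_j^\top=\tau(\mathbf I+O(\delta)),\qquad\tau\mathbf A_{\mathcal I}^\top\mathbf C_{\mathcal B}^{-1}\mathbf A_{\mathcal I}=\mathbf I+O(\delta).\tag{15}$$

Block inversion gives $\mathbf Z_{\mathcal{II}}=(\mathbf A_{\mathcal I}^\top\mathbf C_{\mathcal B}^{-1}\mathbf A_{\mathcal I}+\boldsymbol\Gamma_{\mathcal I})^{-1}$, while $Z_{mm}=1/(s_m+\gamma_m)$. Choosing $\mathcal I\ni m$ and using monotonicity of the matrix inverse yields $\tau s_m=1+O(\delta)$. The same argument applies with column $n$ deleted. In both cases,

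$$\tfrac13\le K_m(1+\zeta_m)\le3,\qquad K_m(1-K_m)\lesssim h_m,\qquad\Big|K_m-\frac1{1+\zeta_m}\Big|\lesssim h_m.\tag{16}$$

### 3) The pseudo-observations

Let $\xi_m=\rho_m-x_m$ and $E=\max_m|\xi_m|/\sigma$, over all indices of the true run. We show that $E\lesssim\eta$.

Fix $n$. From now on, $\mathcal I=\mathcal S\cup\{n\}$ and $\mathcal B=\mathcal I^c$. Let $\mathbf f=(\mathbf x-\hat{\mathbf x})_{\mathcal I}$, and let $\mathbf f'$ be its auxiliary counterpart, with $f_n'=0$. Then

$$\mathbf C_{\mathcal B}\mathbf p=\mathbf w+\mathbf A_{\mathcal I}\mathbf f,\qquad\boldsymbol\xi_{\mathcal I}=\tau\mathbf A_{\mathcal I}^\top\mathbf p-\mathbf f.$$

The primed identities hold as well, if we define $\xi_n'=\tau\mathbf a_n^\top\mathbf p'$. Subtracting gives

$$\mathbf p-\mathbf p'=(\mathbf C'_{\mathcal B})^{-1}\big(\mathbf A_{\mathcal I}(\mathbf f-\mathbf f')-\mathbf g\big),\qquad\mathbf g=\sum_{j\in\mathcal B}(v_j-v_j')Q_j\mathbf a_j.\tag{17}$$

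For $j\in\mathcal B$ we have $|Q_j|\le E\sigma/\tau$ and $|v_j-v_j'|\lesssim(\tau/R)|\theta_j-\theta_j'|$. Using $\|\mathbf A\|\lesssim\sqrt R$ and (15), we get

$$\|\mathbf g\|\lesssim ED_n\sigma,\qquad\|\boldsymbol\xi_{\mathcal I}-\boldsymbol\xi'_{\mathcal I}\|\lesssim\delta\|\mathbf f-\mathbf f'\|+\|\mathbf g\|.\tag{18}$$

Next, $\hat x_m=\rho_mv_m/(v_m+\tau)$. For $m\in\mathcal S\setminus\{n\}$, this implies

$$|f_m-f_m'|\lesssim|\xi_m-\xi_m'|+|\rho_m|h_m|\theta_m-\theta_m'|.$$

Lemma 3(i) gives $|x_m|\tau/(\nu_m+\tau)\lesssim\sqrt\Lambda\,\sigma$ for every $m$. Thus both $|\rho_m|h_m$ and $|f_n|$ are $O((\sqrt\Lambda+E)\sigma)$. Insert these bounds in (18), and use that $\delta$ and $D_n$ are small:

$$\|\mathbf f-\mathbf f'\|\lesssim(\sqrt\Lambda+E)\sigma,\qquad\|\boldsymbol\xi_{\mathcal I}-\boldsymbol\xi'_{\mathcal I}\|\lesssim\big(\eta+(\delta+D_n)E\big)\sigma.\tag{19}$$

To bound $\xi_n'$, note that $\mathbf C'\succeq\tau\mathbf I/2$. Hence

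$$\tfrac\tau2\|\mathbf p'\|^2\le\mathbf y'^\top\mathbf C'^{-1}\mathbf y'=\min_{\mathbf q}\Big\{\big\|(\mathbf C'_{\mathcal B})^{-1/2}(\mathbf y'-\mathbf A_{\mathcal S\setminus\{n\}}\mathbf q)\big\|^2+\sum_m\frac{q_m^2}{v_m'}\Big\}.$$

The choice $q_m=x_mv_m'/(v_m'+\tau)$ gives

$$\tau\|\mathbf p'\|^2\lesssim\|\mathbf w\|^2+\sum_m\frac{x_m^2}{v_m'+\tau}\lesssim M+kR\Lambda.$$

By (12), $|\xi_n'|\lesssim\eta\sigma$. Now take $n$ attaining the maximum in $E$. Then (19) gives $E\lesssim\eta+(\delta+c^{1/4})E$, and so $E\lesssim\eta$.

For every $n$, we now have $\|\mathbf f-\mathbf f'\|\lesssim\sqrt\Lambda\,\sigma$ and $\|\mathbf g\|\lesssim\eta\sigma$. For $j\in\mathcal B$, (11) and (15) give $\tau\|\mathbf a_j^\top(\mathbf C'_{\mathcal B})^{-1}\mathbf A_{\mathcal I}\|\lesssim\delta$. Therefore (17) and (19) yield

$$\|\boldsymbol\xi_{\mathcal I}-\boldsymbol\xi'_{\mathcal I}\|\lesssim\eta\sigma,\qquad\tau\|(\mathbf Q-\mathbf Q')_{\mathcal B}\|_\infty\lesssim\eta\sigma,\qquad\tau\|(\mathbf Q-\mathbf Q')_{\mathcal B}\|\lesssim\sqrt{R\Lambda}\,\sigma.\tag{20}$$

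In particular, every run satisfies

$$|\rho_m-x_m|\lesssim\eta\sigma\quad(m\in\mathcal S),\qquad\tau|Q_j|\lesssim\eta\sigma,\quad z_j^2\lesssim\eta^2\quad(j\notin\mathcal S).\tag{21}$$

### 4) The posterior variances

We claim that

$$\sum_{m\ne n}(K_m-K_m')^2/h_m\lesssim1.\tag{22}$$

Let $K_m''$ be computed with column $n$ deleted but with the variances of the true run. The Schur complement formula gives $K_m-K_m''=K_{mn}^2/K_n\ge0$. Since $\mathbf K^2\preceq\mathbf K$, these differences sum to at most one. Each is $O(h_m)$ by (16), so $\sum(K_m-K_m'')^2/h_m\lesssim1$.

Now keep column $n$ deleted and move linearly from $(\theta_m)_{m\ne n}$ to $\boldsymbol\theta'$. Condition (13) holds along the segment, and

$$\partial K_m/\partial\theta_l=K_{ml}^2-K_m\mathbb 1_{\{m=l\}}.$$

This matrix is symmetric. Its $m$th absolute row sum is at most $2K_m(1-K_m)\lesssim h_m$, again because $\mathbf K^2\preceq\mathbf K$. Multiplying it on both sides by $\mathrm{Diag}(\mathbf h)^{-1/2}$ therefore gives a matrix of norm $O(1)$. Hence

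$$\sum(K_m''-K_m')^2/h_m\lesssim\sum h_m(\theta_m-\theta_m')^2\le D_n^2\le1,$$

which proves (22).

### 5) Closing the induction

Let $t<T$. The preceding bounds hold at all times up to $t$.

*Indices outside $\mathcal S$.* In every run, one step changes $\theta_j-\log b_t$ by $\log(K_j+z_j^2)=O(\eta^2)$, by (16) and (21). The total change is $O(L\eta^2)=O(\sqrt c\,\delta)$. This proves the second part of (13) at time $t+1$.

By (14) and (20)–(22), one step increases $\|(\boldsymbol\theta-\boldsymbol\theta')_{\mathcal B}\|$ by at most a constant times

$$\|(K_j-K_j')_{j\in\mathcal B}\|+\|(v_jQ_j^2-v_j'Q_j'^2)_{j\in\mathcal B}\|\lesssim R^{-1/2}+\eta^2\sqrt R+\eta\sqrt{R\Lambda}.$$

The second term of $D_n^{t+1}$ is thus $O(L\delta\Lambda)=O(\sqrt c)$.

*Indices in $\mathcal S$.* By (8), (13), (16) and (21), the arguments of $F_t$ lie in the convex box (9) in every run. By Lemma 3(iii),

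$$|\theta_m^{t+1}-\log\nu_m^{t+1}|\le\ell_m^t|\theta_m^t-\log\nu_m^t|+O(\eta+R^{-1/2}).$$

There are $O(L)$ steps, and every product of the $\ell_m^t$ is $O(L)$. So the left side is $O(L^2\eta)=O(\sqrt c)$, which proves the first part of (13). Similarly,

$$|\theta_m^{t+1}-\theta_m'^{\,t+1}|\le\ell_m^t|\theta_m^t-\theta_m'^{\,t}|+O\Big(\frac{|\xi_m-\xi_m'|}\sigma+\frac{|K_m-K_m'|}{\sqrt{Rh_m}}\Big).$$

By (20) and (22), the error terms form a vector of Euclidean norm $O(\eta)$ at each step. Unroll the recursion for each $m$ and apply the triangle inequality. The first term of $D_n^{t+1}$ is then $O(L^2\eta)=O(\sqrt c)$. This proves (14) and completes the induction.

### 6) All later times

By (A1) and (11), $\|\mathbf y\|\lesssim e^L$. For $j\notin\mathcal S_+$, Lemma 3(ii) and (13) give $v_j^{T_1}\le e^{-9L}$. Lemma 1 applies, so

$$v_j^t\le e^{-9L}\lambda^{t-T_1}\qquad(j\notin\mathcal S_+,\ t\ge T_1).\tag{23}$$

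These entries are pruned. For $m\in\mathcal S_+$ and $T_1\le t\le T$, Lemma 3(ii), (13), (21) and $x_m^2\gtrsim R$ give

$$|\hat x_m^t-x_m|\lesssim\eta|x_m|.\tag{24}$$

It remains to extend (24) beyond $T$. Put

$$\bar{\mathbf C}^t=\mathbf I+\sum_{j\notin\mathcal S_+}v_j^t\mathbf a_j\mathbf a_j^\top,\qquad\mathbf H^t=\mathbf A_{\mathcal S_+}^\top(\bar{\mathbf C}^t)^{-1}\mathbf A_{\mathcal S_+},\qquad\mathbf d^t=\mathbf A_{\mathcal S_+}^\top(\bar{\mathbf C}^t)^{-1}\mathbf y.$$

Restrict $\hat{\mathbf x}$, $\mathbf Z$ and $\boldsymbol\Gamma$ to $\mathcal S_+$. Then $\mathbf Z^t=(\mathbf H^t+\boldsymbol\Gamma^t)^{-1}$ and $\hat{\mathbf x}^t=\mathbf Z^t\mathbf d^t$. By (23), $\|\bar{\mathbf C}^t-\mathbf I\|\lesssim e^{-8L}\lambda^{t-T_1}$. In particular, $\|\mathbf Z^t\|\le2$ and $\|\hat{\mathbf x}^t\|\lesssim e^L$ for $t\ge T_1$.

Call $t\ge T_1$ *regular* if $|\hat x_m^t-x_m|\le|x_m|/2$ on $\mathcal S_+$. Using the Frobenius norm, define

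$$\omega_t=\|\hat{\mathbf x}^t-\hat{\mathbf x}^{t-1}\|+\|\mathbf Z^t-\mathbf Z^{t-1}\|_F.$$

If $t-1$ and $t$ are regular, then (1) gives

$$|x_m|\,|\gamma_m^{t+1}-\gamma_m^t|\lesssim\big(|\hat x_m^t-\hat x_m^{t-1}|+|Z_{mm}^t-Z_{mm}^{t-1}|\big)/R.$$

With $\Delta$ denoting the increment from $t$ to $t+1$, we have

$$\Delta\mathbf Z=-\mathbf Z^{t+1}(\Delta\mathbf H+\Delta\boldsymbol\Gamma)\mathbf Z^t,\qquad\Delta\hat{\mathbf x}=\mathbf Z^{t+1}\big(\Delta\mathbf d-(\Delta\mathbf H+\Delta\boldsymbol\Gamma)\hat{\mathbf x}^t\big).$$

The terms containing $\Delta\boldsymbol\Gamma$ are $O(\omega_t/R)$, and the others are $O(e^{-7L}\lambda^{t-T_1})$. Hence

$$\omega_{t+1}\le\tfrac12\omega_t+e^{-6L}\lambda^{t-T_1}.\tag{25}$$

All times in $[T_1,T]$ are regular by (24). Also $\omega_{T_1+1}\lesssim e^L$ and $T-T_1\ge10L$, so $\omega_T\lesssim e^{-5L}$.

If all times from $T_1$ to some $t\ge T$ are regular, summing (25) gives $\|\hat{\mathbf x}^{t+1}-\hat{\mathbf x}^T\|\lesssim e^{-5L}\le\eta$, uniformly in $t$. Thus $t+1$ is regular too, and (24) holds for all $t\ge T_1$.

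The precisions on $\mathcal S_+$ therefore stay bounded, and Theorem 1(a) gives (5). In the limit,

$$\gamma_m^\star=\frac{\alpha}{(\hat x_m^\star)^2+Z_{mm}^\star}=\frac{\alpha(1+O(\eta))}{x_m^2},$$

where $\eta\le L^{-2}$ by (8). Finally,

$$\hat{\mathbf x}^\star-\mathbf A_{\mathcal S_+}^\dagger\mathbf y=-(\mathbf A_{\mathcal S_+}^\top\mathbf A_{\mathcal S_+})^{-1}\boldsymbol\Gamma^\star\hat{\mathbf x}^\star,$$

and $(\gamma_m^\star\hat x_m^\star)^2\lesssim1/R$. This proves (6). ∎

## Appendix D: Proof of Proposition 1

Since $\sum_nz_n^2\le\mathbf p^\top\mathbf C\mathbf p\le\beta\|\mathbf y\|^2$, we have $W_n\le\bar W:=1+\beta\|\mathbf y\|^2$. Let $\underline\gamma^t$ and $\bar\gamma^t$ be the smallest and largest precisions. By (2) and (7),

$$\underline\gamma^{t+1}\ge(1+2\epsilon_t)\underline\gamma^t/\bar W,\qquad4\epsilon_t^2\ge N^{-1}\log(\bar\gamma^t/\underline\gamma^t)-\log N.$$

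Fix $H>0$. As $\bar\gamma^t\to\infty$, for all large $t$ the inequality $\underline\gamma^t\le H$ forces $1+2\epsilon_t\ge2\bar W$, so that $\underline\gamma^t$ at least doubles. Hence $\underline\gamma^t$ exceeds $H$ at some such time and never afterwards falls below $H/\bar W$. Since $H$ is arbitrary, $\mathbf V\to\mathbf0$ and $\hat{\mathbf x}=\mathbf V\mathbf A^\top\mathbf p\to\mathbf0$. ∎

## References

[1] M. E. Tipping, "Sparse Bayesian learning and the relevance vector machine," *J. Mach. Learn. Res.*, vol. 1, 2001.

[2] M. Luo, Q. Guo, M. Jin, Y. C. Eldar, D. Huang, and X. Meng, "Unitary approximate message passing for sparse Bayesian learning," *IEEE Trans. Signal Process.*, vol. 69, pp. 6023–6039, 2021. arXiv:2101.09954.

[3] B. Wang, X. Wang, and J. Guo, "Global adaptive generative adjustment," arXiv:1911.00658.

[4] C. C. Yee and Y. Atchadé, "On the sparse Bayesian learning of linear models," arXiv:1502.03416.

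[5] F. Yu, L. Shen, and G. Song, "Hyperparameter estimation for sparse Bayesian learning models," arXiv:2401.02544.

[6] A. C. Faul and M. E. Tipping, "Analysis of sparse Bayesian learning," in *Adv. Neural Inf. Process. Syst.*, vol. 14, 2002.

[7] D. Shutin, T. Buchgraber, S. R. Kulkarni, and H. V. Poor, "Fast variational sparse Bayesian learning with automatic relevance determination for superimposed signals," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[8] N. L. Pedersen, C. Navarro Manchón, M.-A. Badiu, D. Shutin, and B. H. Fleury, "Sparse estimation using Bayesian hierarchical prior modeling for real and complex linear models," arXiv:1108.4324.

[9] J. Möderl, E. Leitinger, and B. H. Fleury, "General pruning criteria for fast SBL," arXiv:2509.21572.

[10] Z. Li, Y. Dong, and X. Zeng, "Sparsity via hyperpriors: A theoretical and algorithmic study under empirical Bayes framework," arXiv:2511.06235.

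[11] E. Ollila, M. Esfandiari, D. P. Palomar, and X. Wang, "Efficient SCA algorithms for sparse Bayesian learning," arXiv:2610.34888.

[12] F. Xiao and D. T. M. Slock, "Large-system analysis of sparse Bayesian learning," arXiv:2609.06560.

[13] C. Ma, K. Wang, Y. Chi, and Y. Chen, "Implicit regularization in nonconvex statistical estimation," *Found. Comput. Math.*, vol. 20, 2020.

[14] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, 2005.

[15] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, 2019.

[16] E. E. Leamer and G. Chamberlain, "A Bayesian interpretation of pretesting," *J. Roy. Statist. Soc. B*, vol. 38, 1976.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
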